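# Probabilistic entailment among nested conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilio, Pfeifer, and Sanfilippo showed that a p-consistent pair of conditional events p-entails a third one exactly when a certain iterated conditional equals 1. We study inferences whose premises and conclusions are themselves iterated conditionals. We start from a finite algebra of events, obtain conditionals of every depth by repeatedly forming the Boolean algebra of conditionals, and understand p-entailment in Adams' ε–δ sense. We prove that four principles (And, Rational Monotonicity, Independence, and Product) axiomatize this relation completely, negated defaults included. Then, for algebras with at least three atoms, we prove a deduction theorem with any finite family of side premises: up to p-equivalence, nested conditionals form the Heyting algebra of open rational polyhedral cones. The implication is computable, but no fixed term expresses it. Its logic, over all these algebras, is the intermediate logic of convex polyhedra. Finally, we show that finitely many schemes derive all p-valid inferences among iterated conditionals with two conditional events in the antecedent, and that every finite set of sound schemes which does so must use conditionals of unbounded depth.

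## 1 Introduction

Probabilistic theories of reasoning, in psychology as well as in philosophy and artificial intelligence, measure belief in a conditional by a conditional probability. Their standard of correct inference is the *p-entailment* of Adams (1975): the conclusion can be made as probable as we like by making the premises probable enough. For simple conditionals this relation is well understood. It is axiomatized by System P (Kraus, Lehmann, & Magidor, 1990), to which Rational Monotonicity is added when negated defaults are admitted (Lehmann & Magidor, 1992). It also has an equivalent formulation in the setting of coherence (Gilio, 2002).

People also assert conditionals about conditionals, such as:

> (I) *If the lamp lights when the first switch is pressed and the bell rings when the second is pressed, then the motor starts when the third is pressed.*

In the approach of Gilio and Sanfilippo (2014), such sentences are conditional random quantities. Sentence (I) has the form

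$$(E_3|H_3)\,\big|\,\big((E_1|H_1)\wedge(E_2|H_2)\big). \tag{1}$$

Gilio, Pfeifer, and Sanfilippo (2020) proved that (1) equals 1 if and only if the p-consistent family $\{E_1|H_1,E_2|H_2\}$ p-entails $E_3|H_3$. They presented this as an analogue of the deduction theorem and proposed to pursue the analogy.

In their result the iterated conditional expresses an inference. When it is used as a premise, two questions arise. Which rules govern p-entailment among iterated conditionals? Can this p-entailment, in turn, be expressed by a nested conditional?

The closest earlier work is the following. Gilio and Sanfilippo (2021) extended the characterization above to any finite p-consistent family of conditional events. Gilio, Over, Pfeifer, and Sanfilippo (2024) showed that the deduction theorem with side premises fails for the conditional event, and proved weak versions of it. Individual rules with iterated premises have been analyzed, for instance Weak Contraposition (Castronovo, Pfeifer, & Sanfilippo, 2026). Complete logics are known for languages whose antecedents contain no conditionals (McGee, 1989; Flaminio, Godo, & Hosni, 2020). Dorr and Mandelkern (2026) allow arbitrary nesting, but they axiomatize truth in sequence models, which is a different notion. To our knowledge, neither a complete system nor a full deduction theorem has been given for p-entailment among the objects (1).

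We answer both questions for conditionals of arbitrary depth over a finite algebra of events. Deeper conditionals are obtained by repeating the construction that yields (1), and p-entailment has Adams' original ε–δ meaning. Remark 1 explains how this differs from the betting convention for antecedents of prevision zero.

The paper is organized as follows. Section 2 introduces nested conditionals, p-entailment, and rankings. In Section 3 we prove that four familiar principles form a complete system, and that a finite part of this system suffices for the objects (1). In Section 4, assuming at least three atoms, we construct for any nested conditionals $s,t$ a nested conditional $s\rightsquigarrow t$ such that

$$\Gamma\cup\{s\}\models_p t\quad\Longleftrightarrow\quad\Gamma\models_p s\rightsquigarrow t$$

for every finite family $\Gamma$. We also identify the logic of this implication. In Section 5 we show that no finite set of sound schemes derives all p-valid inferences among the objects (1) within a bounded depth.

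## 2 Preliminaries

We write $ab$ or $a\wedge b$ for conjunction, $a\vee b$ for disjunction, $\bar a$ for negation, and $\Omega,\emptyset$ for the sure and the impossible event.

### 2.1 Nested conditionals

Given a finite Boolean algebra $\mathcal A$, let $\mathsf C(\mathcal A)$ be the algebra of all sets of linear orderings of the atoms of $\mathcal A$. For $b\ne\emptyset$, let $(a|b)$ be the set of orderings in which the first atom contained in $b$ is contained in $a$. This is the Boolean algebra of conditionals of Flaminio et al. (2020).

For fixed $b$, the map $a\mapsto(a|b)$ is a Boolean homomorphism. Moreover $(a|b)=(ab|b)$, and $(a|b)=\emptyset$ only if $ab=\emptyset$. We identify $a$ with $(a|\Omega)$, so that $(a|b)\wedge b=ab$.

**Definition 1.** Given a finite algebra of events $\mathcal A_0$, let $\mathcal A_{n+1}=\mathsf C(\mathcal A_n)$. The elements of $\mathcal A_\infty=\bigcup_n\mathcal A_n$ are the *nested conditionals*, and those of $\mathcal A_n$ have *depth* at most $n$. For $a,b\in\mathcal A_n$, the conditional formed in $\mathcal A_{n+1}$ is denoted by $(a|b)_n$. A *basic iterated conditional* is an element

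$$\big((E_3|H_3)_0\,\big|\,(E_1|H_1)_0\wedge(E_2|H_2)_0\big)_1,\qquad E_i,H_i\in\mathcal A_0 .$$

Events, conditional events, and the objects $(B|K)|(A|H)$ are special cases of basic iterated conditionals.

Let $(b_1,\dots,b_m)$ be an ordered partition of $\Omega$ into nonempty elements of $\mathcal A_n$, and put $T_i=b_i\vee\dots\vee b_m$. Then

$$\langle b_1,\dots,b_m\rangle_n=\bigwedge_{i=1}^m(b_i|T_i)_n$$

is the set of orderings in which the blocks first appear in this order. Let $\mathcal B$ be the subalgebra with atoms $b_i$. The $m!$ elements obtained by permuting the blocks are the atoms of a copy of $\mathsf C(\mathcal B)$ in $\mathcal A_{n+1}$, and this embedding preserves conditionals. We use it without further mention.

A strictly positive probability $P$ on $\mathcal A_n$ extends to $\mathcal A_{n+1}$ by the method of van Fraassen (1976): draw atoms independently according to $P$, and record the order of their first appearances. The extension is strictly positive and is compatible with passing to subalgebras. Thus each strictly positive probability on $\mathcal A_0$ determines a probability on $\mathcal A_\infty$, which we call *regular*. We recall its standard properties.

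**Lemma 1.** *Let $P$ be regular.*

*(i) $P((a|b)_n)=P(ab)/P(b)$.*

*(ii) Let $t$ be a conjunction of conditionals $(a_i|b_i)_n$, and let $H=\bigvee_i b_i$. If $c\in\mathcal A_n$ satisfies $cH=\emptyset$ or $H\subseteq c$, then $P(tc)=P(t)P(c)$.*

*(iii) $P(\langle b_1,\dots,b_m\rangle_n)=\prod_i P(b_i)/P(T_i)$.*

*Proof.* The first draw that falls in $b$ has law $P(\cdot|b)$, which gives (i).

For (ii), $t$ depends only on the subsequence of draws that fall in $H$. This subsequence is independent of the record of which draws fall outside $H$ and of their values. That record determines $c$.

For (iii), put $t_i=\bigwedge_{j\ge i}(b_j|T_j)_n$. Then $t_m=\Omega$, and for $i<m$

$$t_i\wedge T_i=b_i\wedge t_{i+1}. \tag{2}$$

By (ii), $P(t_i)P(T_i)=P(b_i)P(t_{i+1})$. ∎

Associate with $t\in\mathcal A_\infty$ the random quantity $X_t(w)=P(tw)/P(w)$, where $w$ ranges over the atoms of $\mathcal A_0$. Its prevision is $P(t)$, and $X_t=1$ if and only if $t=\Omega$.

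By Lemma 1(ii), a conjunction of conditional events takes the value 0 if some conjunct is false. Otherwise its value is the prevision of the conjunction of the void conjuncts. The same lemma gives

$$X_{(s|t)_n}=X_{st}+\mu\,(1-X_t),\qquad \mu=P((s|t)_n).$$

These are the definitions of conjunction and iterated conditioning used by Gilio et al. (2020). For the correspondence at depth one, see also Flaminio, Gilio, Godo, and Sanfilippo (2022).

### 2.2 Probabilistic entailment

**Definition 2.** A finite family $\Gamma\subseteq\mathcal A_\infty$ *p-entails* $t$, written $\Gamma\models_p t$, if for every $\varepsilon>0$ there is $\delta>0$ with the following property: every regular $P$ with $P(\gamma)\ge1-\delta$ for all $\gamma\in\Gamma$ satisfies $P(t)\ge1-\varepsilon$. Two nested conditionals are *p-equivalent* if each p-entails the other.

A *limit assessment* is a pointwise limit of a sequence of regular probabilities. Since $\mathcal A_\infty$ is countable, every such sequence has a convergent subsequence. Hence $\Gamma\models_p t$ if and only if every limit assessment which gives the value 1 to all members of $\Gamma$ gives the value 1 to $t$. The family $\Gamma$ is *p-consistent* if some limit assessment gives all its members the value 1.

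*Remark 1.* For p-consistent families of conditional events, Definition 2 agrees with p-entailment under coherence (Gilio, 2002). For iterated conditionals, the betting convention at antecedents of prevision zero is discontinuous. For example, $\bar H|(A|H)$ has prevision $P(\bar H)$ whenever $P(A|H)>0$, whereas at $P(A|H)=0$ the betting table of Gilio et al. (2020) forces the value 0. Definition 2 treats these boundary cases by limits, and all our results refer to it.

A *sentence* is a propositional combination, with connectives $\neg,\&,\to,\leftrightarrow$, of expressions $\Box t$ with $t\in\mathcal A_\infty$. A limit assessment makes $\Box t$ true when it gives $t$ the value 1. Thus $\neg\Box(a|b)_n$ is a negated default. A sentence is *valid* if every limit assessment makes it true. In particular, $\{\gamma_1,\dots,\gamma_k\}\models_p t$ if and only if $\Box\gamma_1\,\&\cdots\&\,\Box\gamma_k\to\Box t$ is valid.

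### 2.3 Rankings

Following Spohn (1988), a *ranking* assigns to each nonempty element of an algebra a value in a totally ordered abelian group, in such a way that $\kappa(\Omega)=0$ and $\kappa(s\vee t)=\min\{\kappa(s),\kappa(t)\}$. We put $\kappa(\emptyset)=\infty$. A ranking makes $\Box t$ true when $\kappa(\bar t)>0$.

We write $x_\varepsilon\asymp y_\varepsilon$ when the ratio stays between two positive constants as $\varepsilon\to0$.

**Lemma 2.** *Every real-valued ranking $\kappa$ on $\mathcal A_0$ has a unique extension to each $\mathcal A_d$, and hence to $\mathcal A_\infty$, such that for all ordered partitions*

$$\kappa(\langle b_1,\dots,b_m\rangle_n)=\sum_{i=1}^m\big(\kappa(b_i)-\kappa(T_i)\big). \tag{3}$$

*The extension satisfies $\kappa((a|b)_n)=\kappa(ab)-\kappa(b)$, and some limit assessment makes the same sentences true as $\kappa$.*

*Proof.* Let $P_\varepsilon$ be the regular probability with $P_\varepsilon(w)$ proportional to $\varepsilon^{\kappa(w)}$ on the atoms of $\mathcal A_0$. By Lemma 1(iii) and induction on the depth, for each $t\neq\emptyset$ there is a real number $\kappa(t)$ with

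$$P_\varepsilon(t)\asymp\varepsilon^{\kappa(t)}. \tag{4}$$

This defines a ranking, and the two formulas follow from Lemma 1. The extension is unique because (3) determines the ranks of the atoms at each level. Finally, $P_\varepsilon(t)\to1$ if $\kappa(\bar t)>0$, and otherwise $P_\varepsilon(t)$ stays bounded away from 1. So any subsequential limit as $\varepsilon\to0$ is as required. ∎

**Lemma 3.** *Let $S$ be a finite subset of a totally ordered abelian group. There is a homomorphism from the group generated by $S$ to $\mathbb Z$ which preserves the sign of each member of $S$.*

*Proof.* The group is torsion-free and finitely generated, so it is isomorphic to some $\mathbb Z^r$. No nontrivial nonnegative integer combination of the positive members of $S\cup-S$ is zero. By Gordan's theorem over $\mathbb Q$, some rational linear functional is positive on all of them. Clear its denominators. ∎

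By applying Lemma 3 to the differences of values, any ranking on a finite algebra can be made integer-valued. This preserves the order of the values and all integer linear equations among them.

## 3 A complete system for nested conditionals

In this section we state the four principles and prove that they are sound and complete.

### 3.1 The four principles

For nonempty $s,t\in\mathcal A_n$, we abbreviate $\Box(\bar s\,|\,s\vee t)_n$ by $s\prec_n t$, which is read "$s$ is negligible compared with $t$". We write $s\preceq_n t$ for $\neg(t\prec_n s)$, and $s\sim_n t$ for $s\preceq_n t\ \&\ t\preceq_n s$.

In the following schemes $n\geq 0$ is arbitrary, and the variables range over $\mathcal A_n$.

**And.** $\ \Box\Omega$, $\ \neg\Box\emptyset$, and $\ \Box(ab)\leftrightarrow(\Box a\ \&\ \Box b)$.

**Rational Monotonicity.** If $ab\ne\emptyset$, then

$$\Box(c|a)_n\ \&\ \neg\Box(\bar b|a)_n\ \to\ \Box(c|ab)_n .$$

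**Independence$_m$.** Let $t=\bigwedge_{i=1}^m(a_i|b_i)_n\ne\emptyset$ and $H=\bigvee_i b_i$. If $c\neq\emptyset$ satisfies $cH=\emptyset$ or $H\subseteq c$, then

$$(t|c)_{n+1}\sim_{n+2}t .$$

**Product.** Let $\emptyset\ne a\subseteq b\subseteq c$ and $\emptyset\ne a'\subseteq b'\subseteq c'$. Let $x,y$ be $(a|b)_n,(b|c)_n$ in either order, and let $x',y'$ be $(a'|b')_n,(b'|c')_n$ in either order. Then, with all comparisons indexed by $n+1$,

$$x\preceq x'\ \&\ y\preceq y'\ \to\ (a|c)_n\preceq(a'|c')_n,$$

$$x\prec x'\ \&\ y\preceq y'\ \to\ (a|c)_n\prec(a'|c')_n .$$

Independence is a qualitative form of the independence principle of McGee (1989). Product adapts the composition and decomposition axioms of Koopman (1940). The rules of System P need not be listed, since they are inclusions in $\mathsf C(\mathcal A_n)$ and therefore follow from And.

Let $\mathbf N_m$ be the system consisting of classical propositional logic, And, Rational Monotonicity, Independence$_m$, and Product. Since conjuncts may be repeated, $\mathbf N_m\subseteq\mathbf N_{m+1}$. Let $\mathbf N$ be the union of these systems.

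### 3.2 Completeness

**Theorem 1.** *Let $\mathcal A_0$ be a finite algebra and $\varphi$ a sentence. The following assertions are equivalent:*

*(i) $\varphi$ is valid;*

*(ii) $\varphi$ is true under the extension of every integer-valued ranking on $\mathcal A_0$;*

*(iii) $\varphi$ is derivable in $\mathbf N$.*

*If only basic iterated conditionals occur under $\Box$ in $\varphi$, then $\mathbf N$ can be replaced by the finite system $\mathbf N_{27}$.*

*Proof.* (i)⇒(ii) follows from Lemma 2.

(iii)⇒(i). Consider the limit of a sequence $P_j$ of regular probabilities. And holds because the limit is a probability. Rational Monotonicity holds because

$$P_j(\bar c|ab)\le P_j(\bar c|a)/P_j(b|a).$$

The sentence $s\prec_n t$ is true if and only if $P_j(s)/P_j(t)\to0$. Since $P_j(t)/P_j(s\vee t)$ converges, $s\preceq_n t$ is true if and only if $P_j(s)/P_j(t)$ is bounded. Independence now follows from Lemma 1(ii), and Product from $P_j(a|c)=P_j(a|b)P_j(b|c)$.

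(ii)⇒(iii). Fix a truth assignment to the expressions $\Box t$ which satisfies $\mathbf N_m$ for some $m\geq1$. We shall represent it by a ranking.

If $\mathcal A_0$ has at most two atoms, then $\mathcal A_\infty=\mathcal A_0$. By And, there is a nonempty event $R$ such that $\Box t$ holds exactly when $R\subseteq t$. The ranking which is 0 on the atoms in $R$ and 1 on the others represents the assignment. From now on we assume at least three atoms.

*Step 1: each level is totally preordered.* This is essentially the representation of Lehmann and Magidor (1992). By And, there is a nonempty set $R$ of orderings of the atoms of $\mathcal A_n$ such that, for $t\in\mathcal A_{n+1}$, $\Box t$ holds exactly when $R\subseteq t$. For nonempty $b\in\mathcal A_n$, let $\pi(b)$ be the disjunction of the atoms that come first within $b$ in some member of $R$. Then $\Box(a|b)_n$ holds exactly when $\pi(b)\subseteq a$.

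Suppose that $b'\subseteq b$ and $\pi(b)b'\ne\emptyset$. Then $\pi(b')=\pi(b)b'$. The inclusion $\supseteq$ follows from the definition of $\pi$. The inclusion $\subseteq$ follows by applying Rational Monotonicity to $\Box(\pi(b)|b)_n$ and $\neg\Box(\overline{b'}|b)_n$.

Put $L_0=\pi(\Omega)$, and let $L_{i+1}$ be $\pi$ of the complement of $L_0\vee\dots\vee L_i$, until $\Omega$ is exhausted. Let $\ell(s)$ be the least $i$ with $sL_i\ne\emptyset$. By the preceding paragraph, $\pi(s)=sL_{\ell(s)}$. Hence $s\prec_n t$ holds exactly when $\ell(s)>\ell(t)$.

So $\preceq_n$ is a total preorder, and $s\vee t$ is equivalent to the greater of $s$ and $t$. Note also that $s\prec_n\Omega$ is the sentence $\Box\bar s$.

*Step 2: the levels agree.* Let $a,b\in\mathcal A_n$ with $ab\ne\emptyset$. Apply Independence to $t=(a|b)_n$ and $c=b$. Since $tb=ab$, we obtain

$$(a|b)_{n+1}\sim_{n+2}(a|b)_n. \tag{5}$$

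Comparing both sides with $\Omega$ shows that $\Box(\bar a|b)_n$ and $\Box(\bar a|b)_{n+1}$ have the same truth value. Thus the preorders $\preceq_n$ are restrictions of a single total preorder $\preceq$.

Let $\mathcal V$ be the ordered set of its equivalence classes $[s]$. Its greatest element is $1=[\Omega]$. For $\emptyset\ne a\subseteq b$, put $a/b=[(a|b)_n]$. By (5), this does not depend on $n$.

*Step 3: a partial product.* Whenever $\emptyset\neq a\subseteq b\subseteq c$, define

$$(a/b)\cdot(b/c)=(b/c)\cdot(a/b)=a/c .$$

By Product, this is a well-defined commutative partial operation on $\mathcal V$. It is strictly increasing in each argument where defined, so cancellation is permitted.

Taking $c=\Omega$ gives $[a]=(a/b)\cdot[b]$, and taking also $a=b$ shows that 1 is neutral. Consequently $a/b=[a]$ if $[b]=1$, and $a/b=1$ if $[a]=[b]$. Moreover, let $a,b,c\in\mathcal A_n$ be nonempty, with $a\subseteq b$ and $bc=\emptyset$. Independence gives

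$$[c\wedge(a|b)_n]=(a/b)\cdot[c]. \tag{6}$$

*Step 4: every element splits.* Say that a nonempty $s$ *splits* if it contains two disjoint elements of class $[s]$.

Suppose that $u,v,s\in\mathcal A_n$ are nonempty and pairwise disjoint, with $[u]=[v]$. Then $s$ splits, because by (6) both $s\wedge(u|u\vee v)_n$ and $s\wedge(v|u\vee v)_n$ have class $[s]$.

Choose distinct atoms $e,a,b$ of $\mathcal A_0$ with $[e]=1$, and put

$$u=a\wedge(b\,|\,b\vee e)_0,\qquad v=b\wedge(a\,|\,a\vee e)_0 .$$

By (6) and commutativity, $[u]=[a]\cdot[b]=[v]$. Since $u,v,e$ are pairwise disjoint, every nonempty element contained in $e$ splits. In particular $e$ contains two disjoint elements of equal class. Using these in place of $u,v$, we see that every nonempty element contained in $\bar e$ splits. Any nonempty $s$ has the class of $se$ or of $s\bar e$, so it splits.

It follows that any finitely many nonempty elements can be shrunk to pairwise disjoint ones without changing their classes. Indeed, take an $\mathcal A_n$ containing them all, replace each by an atom of $\mathcal A_n$ below it of the same class, and split repeatedly the atoms chosen more than once.

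*Step 5: the product is total and associative.* We claim that for each nonempty $c$ and each $x\in\mathcal V$ there is $b\subseteq c$ with $b/c=x$.

By Step 4 there are pairwise disjoint $c'\subseteq c$, $s$, and $e'$, of classes $[c]$, $x$, and 1. For sufficiently large $n$, put $b=c'\wedge(s|s\vee e')_n$. Since $s/(s\vee e')=x$, formula (6) gives $[b]=x\cdot[c]$. Also $[b]=(b/c)\cdot[c]$, and cancellation proves the claim. In particular, the product is total.

Associativity now follows by the argument of Cox (1946). Given $x,y,z$, choose $a\subseteq b\subseteq c$ with $[c]=z$, $b/c=y$, and $a/b=x$. Then

$$(x\cdot y)\cdot z=(a/c)\cdot[c]=[a]=(a/b)\cdot[b]=x\cdot(y\cdot z).$$

*Step 6: the ranking.* We have shown that $\mathcal V$ is a totally ordered commutative monoid with a strictly increasing product. It therefore embeds in its ordered group of fractions. Write this group additively, reverse its order, and let $\kappa(s)$ be the image of $[s]$.

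Then $\kappa$ is a ranking on $\mathcal A_\infty$, the expression $\Box t$ holds exactly when $\kappa(\bar t)>0$, and

$$\kappa((a|b)_n)=\kappa(ab)-\kappa(b). \tag{7}$$

Independence now says that $\kappa(tc)=\kappa(t)+\kappa(c)$. Applying this to both sides of (2), we obtain (3) for all partitions with at most $m$ blocks.

*Step 7: conclusion.* Suppose that $\varphi$ is not derivable in $\mathbf N$. By propositional completeness, some truth assignment satisfies $\mathbf N$ and falsifies $\varphi$. Its ranking satisfies (3) for all partitions. Choose $d\ge2$ such that $\mathcal A_d$ contains all elements occurring in $\varphi$. By Lemma 3 we may take the ranking to be integer-valued on $\mathcal A_d$. By Lemma 2 it is then the extension of its restriction to $\mathcal A_0$. So (ii) fails.

For the last assertion, start with an assignment which satisfies $\mathbf N_{27}$ and falsifies $\varphi$, and again pass to integer values. A basic iterated conditional has the form $(s|t)_1$ with $s,t\in\mathsf C(\mathcal B)$. Here $\mathcal B$ is generated by the events $E_iH_i$ and $H_i$, so it has at most 27 atoms. Hence (3) for at most 27 blocks, together with (7), computes $\kappa((\bar s|t)_1)$ from the restriction of $\kappa$ to $\mathcal A_0$. The extension of that restriction obeys the same formulas, so it falsifies $\varphi$. ∎

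By (3), each $\kappa(t)$ is obtained from the ranks of the atoms of $\mathcal A_0$ by addition, subtraction, and minimum. Validity is therefore decidable by linear arithmetic.

## 4 Nested conditionals and the deduction theorem

In this section $\mathcal A_0$ has $q\ge3$ atoms. We first show that iterated conditioning cannot itself express p-entailment at all depths. Then we construct an implication which does.

### 4.1 No fixed term expresses p-entailment

For $s,t\in\mathcal A_1$ with $s\neq\emptyset$, we have

$$s\models_p t\iff s\subseteq t\iff(t|s)_1=\Omega .$$

Indeed, any given ordering of the atoms receives limit probability 1 from a ranking that increases strictly along it. Taking $s$ to be a conjunction of conditional events, we recover the characterizations of Gilio et al. (2020) and of Gilio and Sanfilippo (2021).

At greater depths the language can simulate a fair coin, by the device of von Neumann (1951).

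**Lemma 4.** *For each $n\ge2$ there is $z_n\in\mathcal A_{n+1}$ such that $P(sz_n)=P(s)/2$ for all $s\in\mathcal A_n$ and all regular $P$. Moreover, for all nested conditionals $s,t$ there is a nested conditional $s\otimes t$ such that $P(s\otimes t)=P(s)P(t)/2$ for all regular $P$.*

*Proof.* Take distinct atoms $e,a,b$ of $\mathcal A_0$, and put

$$u=e\wedge(a|a\vee b)_0\wedge(b|a\vee b)_1,\qquad v=e\wedge(b|a\vee b)_0\wedge(a|a\vee b)_1 .$$

These are disjoint parts of $e$, and by Lemma 1 they have the same positive probability. Exchanging $e$ and $a$ gives two such parts $u',v'$ of $a$. By Lemma 1(ii), the element

$$z_n=\big(\bar e\wedge(u|u\vee v)_n\big)\vee\big(e\wedge(u'|u'\vee v')_n\big)$$

has the first property. For $s,t\in\mathcal A_n$, the same lemma shows that $s\otimes t=s\wedge z_n\wedge(t|\bar z_n)_{n+1}$ has the second. ∎

**Proposition 1.** *There is no term $\tau(x,y)$, built from $x,y$ by Boolean operations and conditioning, such that $s\models_p t$ is equivalent to $\tau(s,t)=\Omega$ for all p-consistent nested conditionals $s,t$.*

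*Proof.* Let $a,b$ be distinct atoms of $\mathcal A_0$. Consider the pairs $(s,t)=(a\vee z_2,\,a)$ and $(s,t)=(a\vee b,\,a)$. Each satisfies $\emptyset\ne t\subsetneq s\ne\Omega$. They therefore generate isomorphic subalgebras, and $\tau(s,t)=\Omega$ holds for both or for neither. For the first pair, $P(\bar s)=P(\bar t)/2$, so $s\models_p t$. For the second pair, p-entailment fails. ∎

### 4.2 The full deduction theorem

We identify the real-valued rankings on $\mathcal A_0$ with the points of the vector space $\mathcal K=\mathbb R^q/\mathbb R(1,\dots,1)$, by subtracting from each vector its least coordinate.

A *rational half-space* is a set $\{\ell>0\}\subseteq\mathcal K$, where $\ell$ is a nonzero linear form with integer coefficients of sum zero. Let $\mathcal O$ be the family of finite unions of finite intersections of rational half-spaces, including $\emptyset$ and $\mathcal K$. We call its members *open rational polyhedral cones*; they need not be convex. Put

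$$O(t)=\{\kappa\in\mathcal K:\kappa(\bar t)>0\}.$$

The geometry below is familiar from the duality for lattice-ordered groups (Beynon, 1977) and from polyhedral semantics (Bezhanishvili, Marra, McNeill, & Pedrini, 2018). What must be shown is that nested conditionals realize all of it.

**Theorem 2.** *Let $\mathcal A_0$ be finite, with at least three atoms.*

*(i) The map $t\mapsto O(t)$ sends $\mathcal A_\infty$ onto $\mathcal O$. For finite $\Gamma$, we have $\Gamma\models_p t$ if and only if $\bigcap_{\gamma\in\Gamma}O(\gamma)\subseteq O(t)$.*

*(ii) From $s,t\in\mathcal A_\infty$ one can compute $s\rightsquigarrow t\in\mathcal A_\infty$, unique up to p-equivalence, such that for every finite family $\Gamma$ of nested conditionals*

$$\Gamma\cup\{s\}\models_p t\quad\Longleftrightarrow\quad\Gamma\models_p s\rightsquigarrow t. \tag{8}$$

*The same element satisfies (8) when $\Gamma$ is built over any larger finite algebra of events.*

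*(iii) For finite $\Gamma$, we have $\Gamma\models_p t$ if and only if $(\bigwedge\Gamma)\rightsquigarrow t$ is the constant random quantity 1.*

*Proof.* We begin with an observation. A finite set of linear forms of the above kind divides $\mathcal K$ into *cells*, according to their signs. If $U$ is a union of cells, then $\operatorname{int}U\in\mathcal O$.

To see this, let $S_x$ be the intersection of those half-spaces $\{\pm\ell>0\}$, for $\ell$ in the set, which contain $x$. Let $x\in\operatorname{int}U$ and $y\in S_x$. For small $\eta>0$, the point $x+\eta y$ lies in $U$ and in the cell of $y$. Hence $S_x\subseteq U$. Thus $\operatorname{int}U$ is the union of those of the finitely many sets $S_x$ which are contained in $U$. This description is effective.

(i) The criterion for p-entailment follows from Theorem 1 and Lemma 2. Clearly $O(\Omega)=\mathcal K$ and $O(\emptyset)=\emptyset$. For $t\ne\Omega$, the function $\kappa\mapsto\kappa(\bar t)$ is built from the coordinates by addition, subtraction, and minimum. So $O(t)$ is an open union of cells for some finite set of forms, and it belongs to $\mathcal O$.

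We next prove surjectivity. By Lemma 4 and (4),

$$\kappa(s\otimes t)=\kappa(s)+\kappa(t).$$

Write a given form as $\ell=\ell_+-\ell_-$, where $\ell_+$ and $\ell_-$ have nonnegative integer coefficients. By applying $\otimes$ repeatedly to atoms, we obtain $s$ and $t$ with $\kappa(s)=\ell_+(\kappa)$ and $\kappa(t)=\ell_-(\kappa)$ for every ranking $\kappa$. Then, for large $n$,

$$O\big((\bar s\,|\,s\vee t)_n\big)=\{\kappa:\kappa(s)>\kappa(t)\}=\{\ell>0\}.$$

Finally, for arbitrary $s,t\ne\Omega$,

$$O(s\wedge t)=O(s)\cap O(t),\qquad O\big(\overline{\bar s\otimes\bar t}\big)=O(s)\cup O(t).$$

So every member of $\mathcal O$ equals $O(t)$ for an explicitly constructed $t$.

(ii) By the observation and by (i), we can compute $s\rightsquigarrow t$ with

$$O(s\rightsquigarrow t)=\operatorname{int}\big((\mathcal K\setminus O(s))\cup O(t)\big). \tag{9}$$

The set $G=\bigcap_{\gamma\in\Gamma}O(\gamma)$ is open. Hence $G\cap O(s)\subseteq O(t)$ if and only if $G\subseteq O(s\rightsquigarrow t)$, which is (8). If two elements satisfy (8), taking each of them as the only member of $\Gamma$ shows that they are p-equivalent.

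For a larger algebra, restriction of rankings to $\mathcal A_0$ takes the minimum over each block of coordinates. This map is continuous. It is also open, because all coordinates of a block can be shifted by the same amount. Preimages under a continuous open map commute with interiors. So (9) remains true over the larger algebra.

(iii) Apply (8) with no side premises and $s=\bigwedge\Gamma$. It remains to note that $O(u)=\mathcal K$ only for $u=\Omega$, since the zero ranking gives rank 0 to every nonempty element. ∎

### 4.3 The logic of the implication

By Theorem 2, nested conditionals modulo p-equivalence form a Heyting algebra isomorphic to $\mathcal O$. Its meet is conjunction, and its implication is $\rightsquigarrow$. Its join is not Boolean disjunction: $z_2$ and $\bar z_2$ are both p-equivalent to $\emptyset$, while $z_2\vee\bar z_2=\Omega$.

A propositional formula is *valid in a convex polytope* $Q$ if it is true throughout $Q$, in the topological semantics of intuitionistic logic, whenever its variables denote complements in $Q$ of finite unions of polytopes. Adam-Day, Bezhanishvili, Gabelaia, and Marra (2023) proved that the formulas valid in all convex polytopes are axiomatized by intuitionistic logic together with two Jankov–Fine formulas.

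**Corollary 1.** *A propositional formula is valid in the Heyting algebra of nested conditionals, for every finite $\mathcal A_0$ with at least three atoms, if and only if it is valid in all convex polytopes.*

*Proof.* $(\Leftarrow)$ Suppose that the formula fails in $\mathcal O$. Its value is a proper open cone, so it omits the origin. Truth at a point depends only on a neighborhood of that point. Restricting the valuation to a cube centered at the origin therefore gives a countermodel in a polytope.

$(\Rightarrow)$ Suppose that the formula fails at a point of a polytope. Every polytope is piecewise linearly homeomorphic to a cube, so we may assume that it is a cube. Near that point, the cube and the sets in the valuation coincide with polyhedral cones. Hence the formula fails in some $\mathbb R^i\times[0,\infty)^j$ under a valuation by relatively open polyhedral cones.

Pull this valuation back along the continuous open surjection from $\mathbb R^{i+j+2}$ which takes absolute values of $j$ coordinates and forgets two others. The formula still fails. The sets in the new valuation are unions of relatively open cones of a complete simplicial fan. A sufficiently small perturbation of the rays makes the fan rational and preserves its combinatorial type. The induced homeomorphism, linear on each cone, carries the valuation into $\mathcal O$, with $q=i+j+3$. ∎

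## 5 Iterated conditionals and the depth of derivations

By Theorem 1, the finite system $\mathbf N_{27}$ derives every p-valid inference among basic iterated conditionals. These have depth two, but the derivations may use much deeper conditionals. In this section we show that no finite system avoids this.

### 5.1 Schemes

A *scheme of height $h$* has finitely many variables, each with a level at most $h$. Its terms are built by Boolean operations and by conditionals $(\cdot|\cdot)_j$ with $j<h$. Such a conditional takes terms of level at most $j$ to a term of level $j+1$. The scheme is a propositional combination of expressions $\Box\tau$, together with a side condition. The side condition is a Boolean combination of equations between terms, and it requires all antecedents to be nonempty.

An *instance* raises all levels by the same $n\ge0$ and gives each variable of level $j$ a value in $\mathcal A_{n+j}$, subject to the side condition. Its *depth* is $n+h$. A scheme is *sound* if all its instances, over all finite algebras of events, are valid. A rule of inference is identified with the corresponding implication.

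For example, $\mathbf N_{27}$ is given by finitely many sound schemes. A *derivation of depth at most $d$* is a propositional derivation from instances of depth at most $d$.

The next lemma shows that a sound scheme holds whenever (3) holds on the few subalgebras that it mentions.

**Lemma 5.** *Let $\mathcal B_0\subseteq\mathsf C(\mathcal B_0)\subseteq\mathcal B_1\subseteq\mathsf C(\mathcal B_1)\subseteq\dots\subseteq\mathcal B_h$ be finite algebras. Let $\rho$ be a ranking on $\mathcal B_h$ which satisfies (3) for every ordering of the atoms of each $\mathcal B_j$ with $j<h$. Then $\rho$ makes every sound scheme of height $h$ true, whenever its variables of level $j$ take values in $\mathcal B_j$ and its side condition holds.*

*Proof.* By Lemma 3 we may assume that $\rho$ is integer-valued. By induction on $j$ we construct a finite algebra $\mathcal D_0$, regular probabilities $P_\varepsilon$, and an embedding $\iota:\mathcal B_j\to\mathcal D_j$. The embedding will preserve levels and conditionals, and will satisfy $P_\varepsilon(\iota s)\asymp\varepsilon^{\rho(s)}$. For $j=0$, take $\mathcal D_0=\mathcal B_0$ and the probabilities of Lemma 2.

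For the inductive step, $\iota$ extends to $\mathsf C(\mathcal B_j)$, with the required estimates by Lemma 1(iii) and (3). For each atom $\alpha$ of $\mathsf C(\mathcal B_j)$, enlarge $\mathcal D_0$ by a new independent random variable $Z_\alpha$. Its values are the atoms $\beta\subseteq\alpha$ of $\mathcal B_{j+1}$, with probabilities proportional to $\varepsilon^{\rho(\beta)-\rho(\alpha)}$. Put

$$\iota\beta=\iota\alpha\wedge(Z_\alpha=\beta).$$

If two subalgebras $\mathcal E,\mathcal E'$ are independent, then so are $\mathsf C(\mathcal E)$ and $\mathcal E'$. Indeed, the former depends only on the $\mathcal E$-atoms of the draws, and the latter only on the $\mathcal E'$-atom of the first draw. By iteration, the old $\mathcal D_{j+1}$ is independent of the new variables. Hence $P_\varepsilon(\iota\beta)\asymp\varepsilon^{\rho(\beta)}$, which completes the induction.

The embedding turns the given values of the variables into an instance over $\mathcal D_0$. A subsequential limit of $P_\varepsilon$ as $\varepsilon\to0$ makes this instance true, and it makes $\Box\,\iota t$ true exactly when $\rho(\bar t)>0$. ∎

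### 5.2 A family of p-valid inferences

For distinct atoms $a,b,c,f$ of $\mathcal A_0$, consider the basic iterated conditional

$$J(a,b,c)=(c\,|\,a\vee b\vee c)\,\Big|\,\Big((a\vee c\,|\,a\vee c\vee f)\wedge(b\vee c\,|\,b\vee c\vee f)\Big).$$

Its negation $\bar J(a,b,c)$ is also basic, since it is obtained by negating the consequent. These two conditionals compare one rank with the sum of two others.

**Lemma 6.** *Let $\kappa$ be the extension of a real-valued ranking with $\kappa(f)=0$ and $\kappa(a),\kappa(b),\kappa(c)>0$. Then $\Box J(a,b,c)$ holds if and only if $\kappa(a)+\kappa(b)>\kappa(c)$, and $\Box\bar J(a,b,c)$ holds if and only if $\kappa(a)+\kappa(b)<\kappa(c)$.*

*Proof.* Write $J=(s|t)_1$ and $D=a\vee b\vee c\vee f$. By considering which of the four atoms comes first, we obtain $st=(c|D)$ and

$$\bar st=\big((a|D)\wedge(b\vee c\,|\,b\vee c\vee f)\big)\vee\big((b|D)\wedge(a\vee c\,|\,a\vee c\vee f)\big).$$

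By Lemma 1(ii), applied as in (2), the probability of each of the two conjunctions is the product of the probabilities of its conjuncts. Hence $\kappa(st)=\kappa(c)$ and

$$\kappa(\bar st)=\min\{\kappa(a)+\kappa(b),\ \kappa(a)+\kappa(c),\ \kappa(b)+\kappa(c)\}.$$

Now $\Box J$ means $\kappa(\bar st)>\kappa(st)$, and $\Box\bar J$ means the opposite strict inequality. ∎

For $k\ge4$, take an algebra with atoms $f$ and $a_{ij},b_{ij},c_{ij}$, where $i,j\in\mathbb Z/k\mathbb Z$. Let $\Gamma_k$ consist of the following $2k^2$ basic iterated conditionals:

- the event $f$;
- $\bar J(a_{i-1,j},b_{i,j-1},c_{ij})$, for all $(i,j)$;
- $J(a_{ij},b_{ij},c_{ij})$, for all $(i,j)\ne(0,0)$.

Let $t_k=\bar J(a_{00},b_{00},c_{00})$.

**Theorem 3.** *The family $\Gamma_k$ is p-consistent and p-entails $t_k$. For every finite set of sound schemes there is $C>0$ such that, for all sufficiently large $k$, every derivation of this inference from these schemes has depth at least $C\log k$. This remains true if the derivation may use a larger finite algebra of events.*

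The proof builds a model which is representable locally but not globally, following the method of Scott and Suppes (1958). The obstruction is a conservation law on a grid, in the spirit of Tseitin (1968).

*Proof.* Call the atoms $a_{ij},b_{ij},c_{ij}$ *letters*, and regard them also as the basis of a rational vector space $L$. Put

$$U_{ij}=c_{ij}-a_{i-1,j}-b_{i,j-1},\qquad V_{ij}=a_{ij}+b_{ij}-c_{ij}.$$

*Step 1: p-entailment.* A real-valued ranking defines a linear functional on $L$. By Lemma 6, it makes all premises true exactly when $\kappa(f)=0$ and the functional is positive on all letters, all $U_{ij}$, and all $V_{ij}$ other than $V_{00}$. Since $\sum_{ij}(U_{ij}+V_{ij})=0$, it is then negative on $V_{00}$. By Lemma 6 and Theorem 1, $\Gamma_k\models_p t_k$.

*Step 2: a family of orders.* Let $W$ be the span of the $U_{ij}$ and $V_{ij}$. In a vector $x=\sum_{ij}(\phi_{ij}U_{ij}+\psi_{ij}V_{ij})$, the coefficients of $c_{ij}$, $a_{ij}$, and $b_{ij}$ are, respectively,

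$$\phi_{ij}-\psi_{ij},\qquad\psi_{ij}-\phi_{i+1,j},\qquad\psi_{ij}-\phi_{i,j+1}. \tag{10}$$

So $x=0$ only if all the $\phi_{ij}$ and $\psi_{ij}$ are equal. For each $l\in\mathbb Z/k\mathbb Z$, the formula

$$g_l(x)=\sum_{ij}(\phi_{ij}+\psi_{ij})-2k^2\psi_{0l}$$

therefore defines a linear functional on $W$.

Let $\lambda$ be the functional on $L$ with $\lambda(a_{ij})=\lambda(b_{ij})=1$ and $\lambda(c_{ij})=2$. It vanishes on $W$. Fix a total vector-space order on $L/W$ in which $\lambda(x)>0$ implies $x>0$. Fix also any total vector-space order on $W$.

Define an order $<_l$ on $L$ lexicographically. The sign of $x$ is that of its class in $L/W$. If this class is zero, it is the sign of $g_l(x)$. If that is zero too, it is the sign of $x$ in the fixed order on $W$.

Under $<_0$, all letters, all $U_{ij}$, and all $V_{ij}$ other than $V_{00}$ are positive. Lemmas 3 and 2, together with Step 1, show that $\Gamma_k$ is p-consistent.

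*Step 3: the orders agree locally.* Suppose that fewer than $k$ letters occur in $x$. Call $l$ *free* for $x$ if none of these letters has second index $l$. A free index exists. We claim that $x$ has the same sign under $<_l$ for all free $l$.

Only the case $x\in W$ needs proof. Some first index $i$ does not occur in $x$. By (10), $\psi_{ij}$ is independent of $j$. If $l$ is free, (10) also gives $\psi_{0l}=\psi_{il}$. So $g_l(x)$ is the same for all free $l$, which proves the claim.

From now on, the sign of such an $x$ means this common sign. It has two properties.

(a) For any set of fewer than $k$ letters, these signs make the group generated by the set a totally ordered abelian group. This holds because the set has a common free index.

(b) All letters, all $U_{ij}$, and all $V_{ij}$, *including* $V_{00}$, are positive. For $V_{ij}$, a free index $l$ differs from $j$, so $g_l(V_{ij})=1$.

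*Step 4: a local ranking.* Each instance of one of the given schemes determines a chain as in Lemma 5, with $\mathcal B_j\subseteq\mathcal A_{n+j}$. Here $\mathcal B_0$ is generated by the values of the variables of level 0, and $\mathcal B_{j+1}$ by $\mathsf C(\mathcal B_j)$ and the values of the variables of level $j+1$.

There is a number $m$, independent of $k$ and of the instance, which bounds the number of atoms of all these algebras. Enlarge $m$ so that it also bounds the number of atoms of $\mathsf C(\mathsf C(\mathcal B))$ when $\mathcal B$ has five atoms. Put $M_n=(3m)^n$, and suppose that

$$d\ge2,\qquad k>6mM_d. \tag{11}$$

Let $\|x\|$ be the sum of the absolute values of the coefficients of $x$. Any three integer vectors of norm at most $M_d$ involve fewer than $k$ letters. By (a), these vectors are totally ordered by the signs of their differences.

For $n\le d$, we assign to each nonempty $s\in\mathcal A_n$ an integer vector $r(s)$ of norm at most $M_n$. We define $r$ on the atoms of each level and extend it by taking minima. At level 0, $r(f)=0$, and the value of each letter is the letter itself. If the algebra of events has been enlarged, each new atom receives the value of the old atom containing it.

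For an ordering $\sigma=(w_1,\dots,w_p)$ of the atoms of $\mathcal A_n$, put

$$\delta_i=r(w_i)-r(w_i\vee\dots\vee w_p)\ \ge0,$$

and define

$$r(\sigma)=\begin{cases}\sum_i\delta_i,&\text{if at most $m$ of the $\delta_i$ are nonzero,}\\ M_{n+1}\,c_{00},&\text{otherwise.}\end{cases}$$

In the first case the norm is at most $2mM_n$. In the second case $r(\sigma)$ exceeds every integer vector of norm at most $2mM_n$, as one sees by applying $\lambda$.

*Step 5: formula (3) holds for $r$ on partitions with at most $m$ blocks.* Let $(b_1,\dots,b_u)$ be an ordered partition in $\mathcal A_n$, with $u\le m$. Put $y=\sum_i(r(b_i)-r(T_i))$, so that $\|y\|\le2mM_n$.

We first show that $r(\sigma)\ge y$ for every $\sigma\in\langle b_1,\dots,b_u\rangle_n$. This is clear in the second case of the definition. In the first case, consider the position at which $b_i$ first appears. The atom there has value at least $r(b_i)$. The remaining tail contains $T_i$, so it has value at most $r(T_i)$. The corresponding $\delta$ is thus at least $r(b_i)-r(T_i)$, and all other $\delta$'s are nonnegative. These inequalities involve at most $6m$ vectors of norm at most $M_n$. By (11) and (a) they can be added, which gives $r(\sigma)\ge y$.

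To attain $y$, build $\sigma$ from left to right. If some remaining atom of least value lies in a block that has already appeared, append it. This contributes 0. Otherwise, append an atom of least value in the next block $b_i$. In this case the remaining tail has value $r(T_i)$, so the contribution is $r(b_i)-r(T_i)$. At most $u$ contributions are nonzero, and $r(\sigma)=y$.

This proves (3). Applying it to the partitions $(\Omega)$ and $(s,\bar s)$ shows also that the definition of $r$ at level $n+1$ extends the one at level $n$.

*Step 6: the countermodel.* For $t\in\mathcal A_d$, declare $\Box t$ true when $t=\Omega$ or $r(\bar t)>0$. Assign the other expressions $\Box t$ arbitrary truth values.

On a subalgebra of $\mathcal A_d$ with at most $m$ atoms, the values of $r$ involve fewer than $k$ letters. By (a), $r$ is a ranking on this subalgebra. By Step 5 and Lemma 5, all instances of depth at most $d$ of the given schemes are true.

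Now let $J(a,b,c)$ or its negation be a premise or the conclusion. Let $\mathcal B$ be the five-atom algebra generated by $a,b,c,f$. On $\mathsf C(\mathsf C(\mathcal B))$, the function $r$ is a ranking satisfying (3). By Lemma 3 it can be made integer-valued while preserving also the sign of $a+b-c$. Lemmas 2 and 6 therefore apply to it.

By (b), all premises are true, including $\Box f$. Since $V_{00}$ is positive, $\Box t_k$ is false.

Hence, under (11), there is no derivation of depth at most $d$. A derivation of depth at most $d$, where $d\ge2$, thus requires $k\le6m(3m)^d$. This gives the logarithmic bound. ∎

## 6 Concluding remarks

We have studied Adams' p-entailment among nested conditionals over finite algebras of events. And, Rational Monotonicity, Independence, and Product axiomatize it completely. With at least three atoms, it also satisfies the full deduction theorem. The implication in that theorem is not a fixed term of the language, and it obeys the logic of convex polyhedra.

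The iterated conditionals (1) were used by Gilio et al. (2020) to express inferences among conditional events. As premises they say more: they compare sums of ranks, whereas conditional events depend only on the order of ranks. For this reason a finite set of sound schemes can capture their logic only by passing through arbitrarily deep conditionals.

Three questions remain open here. We do not know whether the logarithmic bound of Theorem 3 is attained. We have not given a system whose derivations avoid negated defaults. Finally, we have not axiomatized the different relation which results from the betting convention of Remark 1.
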